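# The price of distributed learning for link scheduling over arbitrarily varying channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a wireless network that must learn a transmission schedule while its channels vary arbitrarily and its control messages travel only $h$ hops per time slot. The links know the conflict graph and share a random seed, and message size is unrestricted. Regret is measured over $n$ slots against the best fixed schedule. A central controller can achieve regret $O(\sqrt n)$ per link. We show that a distributed network, in general, cannot. For every $n$ and $h\le\sqrt n$, there is a conflict graph of maximum degree three, with size polynomial in $n$, on which every policy has worst-case regret $\Omega(n^{2/3}h^{-1/3})$ per link. This is tight up to a logarithmic factor. We also show that the loss disappears, up to factors logarithmic in the horizon and network size, when the schedule polytope is described by packing constraints of bounded capacity and bounded overlap. This covers primary interference on every bipartite network and all perfect conflict graphs of bounded degree. The algorithm is explicit and needs only $h=1$.

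**Keywords:** Wireless networks, Distributed scheduling, Online learning

## 1. Introduction

The links of a wireless network must coordinate their transmissions, since nearby links interfere. When channel rates are known, a controller can activate a conflict-free set of maximum weight [2]. When they are unknown, it can learn such a set from feedback. Combinatorial bandit algorithms do so with regret of order $\sqrt n$ per link over $n$ slots, up to logarithms, both for i.i.d. channels [3,4] and for arbitrarily varying ones [5]. These algorithms collect all observations at one place.

An ad hoc network has no such controller. For this reason, Stahlbuhk, Shrader and Modiano [1] combined confidence bounds with a distributed greedy scheduler. They bounded its regret for i.i.d. channels, relative to the offline greedy schedule and to a fraction of the optimum. They also found that the interference structure matters: an estimation error has only a local cost in a matching, but may be expensive in a general conflict graph. Other distributed learning methods improve the approximation ratio for i.i.d. channels by using larger neighborhoods [6,7].

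This leaves open what is lost *because* the learner is distributed. We study that question against the exact optimum. As noted in [1], channel statistics drift in practice, so we allow the capacities to be any sequence fixed in advance. We keep one limitation that no distributed design avoids: information moves a bounded number $h$ of hops per slot. The conflict graph, the horizon and a random seed are known to all links. Message size and local computation are unrestricted.

Standard tools give regret of order $n^{2/3}$ per link for $h=1$, up to logarithms (Section 3). Large clusters of links act on stale observations, while small clusters lose throughput along their boundaries. Our two main results concern whether this tradeoff is necessary.

* **It is necessary in general (Theorem 2).** For every $n$ and $h\le\sqrt n$, some conflict graph of maximum degree three forces regret $\Omega(n^{2/3}h^{-1/3})$ per link. The graph depends on $n$ and $h$ and has size polynomial in $n$. The bound holds even if each link sees its own current capacity before deciding.
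* **It can be avoided in a broad class of networks (Theorem 1).** Suppose the schedule polytope is described by packing constraints of bounded capacity, with each link in a bounded number of them. Then a network of $|E|$ links can achieve regret $O(\log n\sqrt{n\log|E|})$ per link with $h=1$, whatever its diameter. Examples are primary interference on bipartite networks and perfect conflict graphs of bounded degree.

We do not determine the exponent for primary interference on arbitrary non-bipartite networks.

Delay has been studied in several related learning problems. For a single learner, a delay of $\tau$ slots multiplies worst-case regret by order $\sqrt\tau$ [8]. Cooperative bandits with hop-by-hop messages appear in [9], and joint regret that adapts to graph partitions in [10]. In decentralized online optimization, each agent is evaluated on a global loss, and polynomial dependence on the network's inverse spectral gap is unavoidable [11]; see [12] for bandit feedback. In these models, one agent's action does not exclude another's. Adversarial multi-player bandits do have exclusion, and square-root regret was recently obtained without collision information [13]. That model has a single collision domain and no propagation distance. Finally, the exponent $2/3$ also arises for bandits with switching costs [14], where it is caused by partial feedback. Our lower bound holds under full local feedback.

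Section 2 defines the model, and Section 3 records what follows from existing methods. Section 4 presents the algorithm, which is analyzed in Section 5. Section 6 gives the lower bound. The longer proofs are in the appendices.

## 2. Network model and problem formulation

As in [1], the network has a set $E$ of links and a conflict graph $G^c$ with vertex set $E$. An *activation set* is an independent set of $G^c$, and $\mathcal M$ is the family of these sets. Under *primary interference*, links conflict when they share a node, so the activation sets are the matchings of the network.

In slot $t=1,\dots,n$, link $e$ has capacity $w_t(e)\in[0,1]$. The capacities are arbitrary, but are fixed before the policy's random seed is drawn. The network activates a set $M_t\in\mathcal M$, and each active link observes its own capacity.

Between consecutive slots there are $h\ge1$ rounds of communication. In each round, every link may send a message to each of its neighbors in $G^c$, as in the local model of [15]. Thus, what a link knows at the end of slot $t$ can reach distance $h\tau$ before slot $t+\tau$.

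In a *distributed policy*, each link decides whether to be active from its observations, its received messages, $G^c$, $n$ and the shared seed. The decisions must always form an activation set. The regret is

$$
R(n)=\max_{M\in\mathcal M}\sum_{t=1}^n w_t(M)-\mathbb E\sum_{t=1}^n w_t(M_t),
$$

where $x(A)=\sum_{e\in A}x(e)$ for any vector $x$.

### 2.1. Notation and additional assumptions

We take $n\ge2$ and write $\ell=\log_2(2|E|)$ and $a_+=\max\{a,0\}$. Distances and diameters are measured in $G^c$. Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

For $C\subseteq E$, let $P_C\subseteq[0,1]^C$ be the convex hull of the indicator vectors of activation sets contained in $C$. The following assumption is used only in Sections 4 and 5.

**Definition 1.** For an integer $\rho\ge1$, the network is *$\rho$-simple* if

$$
P_E=\{x\ge0:\ x(K)\le b_K\ \text{for all }K\in\mathcal K\},
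$$

where $\mathcal K$ is a family of subsets of $E$, each link lies in at most $\rho$ of them, and $0<b_K\le\rho$.

Setting the coordinates outside $C$ to zero shows that $P_C$ is then described by $x\ge0$ and $x(K\cap C)\le b_K$.

A bipartite network under primary interference is 2-simple, with one constraint per node and no restriction on node degrees. This includes trees, switches, user–channel assignment and the grid simulated in [1]. A perfect conflict graph has its polytope described by its maximal cliques, with $b_K=1$ [16]. If its maximum degree is $d$, it is therefore $2^d$-simple.

## 3. Scheduling with delayed observations

This section gives the baseline that follows from known techniques. The first is ball growing [17]. Partitions of this kind have been used for wireless scheduling in [18].

**Lemma 1.** *For every $r\ge1$, there is a set $X(r)$ of at most $2\ell|E|/r$ links such that every component of $G^c-X(r)$ has diameter at most $r$.*

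**Proof.** Put $\varepsilon=2\ell/r$. If $\varepsilon>1$, take $X(r)=E$. Otherwise, grow a ball in the remaining graph until its next layer has at most $\varepsilon$ times as many links as the ball. Add that layer to $X(r)$, delete the ball and the layer, and repeat. The layers have total size at most $\varepsilon|E|$. A ball of final radius $a$ satisfies $2^{\varepsilon a}\le(1+\varepsilon)^a\le|E|$, so $a\le r/2$. □

The second is centralized learning. For any family of subsets of $d$ elements, regret $O(d\sqrt T)$ over $T$ rounds is achievable from feedback on the chosen elements [5]. That result is stated for losses and sets of equal size, which is arranged by padding with $d$ elements of zero reward.

**Proposition 1.** *Every network has a distributed policy such that, for every capacity sequence,*

$$
R(n)=O\Big(|E|\big(\sqrt n+n^{2/3}(\ell/h)^{1/3}\big)\Big).
$$

**Proof.** Silence the links of $X(h\tau)$. In each remaining component, run $\tau$ copies of the centralized algorithm, one for each residue of $t$ modulo $\tau$, as in [8]. Every link of the component receives a copy's feedback before that copy is used again, so all of them can simulate it. The regret is at most $2\ell|E|n/(h\tau)+O(|E|\sqrt{n\tau})$. Take $\tau=\lceil(n\ell^2/h^2)^{1/3}\rceil$. □

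For i.i.d. channels, delay has only an additive cost. The following routine consequence is proved in Appendix C. It shows that our lower bound must use channels that are not i.i.d.

**Proposition 2.** *If the vectors $w_t$ are i.i.d. with mean $\overline w$, every network has a distributed policy with $h=1$ whose expected reward is at least*

$$
n\max_{M\in\mathcal M}\overline w(M)-O\big(|E|\sqrt{n(\ell+\log n)}\big).
$$

No policy can improve on order $\sqrt n$ per link in general. Consider two conflicting links, and in each slot let a fair coin choose which has capacity one and which has capacity zero. Any policy earns at most $n/2$ in expectation, while the better link earns $n/2+\Omega(\sqrt n)$. Disjoint copies give regret $\Omega(|E|\sqrt n)$ on a bipartite network, even with central control.

## 4. Learning schedules at multiple scales

Assume that the network is $\rho$-simple and that $h=1$. The algorithm uses clusters of diameter at most $2^j$ for every $j$ up to roughly $\log_2\sqrt n$. A small cluster has fresh observations but a costly boundary. It is therefore given control only rarely, and when it has control it overshoots, so that it still corrects the average schedule.

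### 4.1. Correcting a stale schedule

The *slacks* of a set $C\subseteq E$ are the affine functions $x(e)$ for $e\in C$, and $b_K-x(K\cap C)$ for each $K\in\mathcal K$ that meets $C$. They take values in $[0,\rho]$ on $P_C$. Define

$$
\psi(a,b)=\frac{(a-b)^2}{a+b},\qquad \psi(0,0)=0 .
$$

Suppose a cluster prefers the fractional schedule $x'$ to a stale schedule $x$, but is in control only with probability $\gamma$. The next lemma shows that it can reproduce $x'$ up to an error of second order.

**Lemma 2.** *Given $x,x'\in P_C$ and $0<\gamma\le1$, one can construct $y\in P_C$ with*

$$
\sum_{e\in C}\big(x'(e)-(1-\gamma)x(e)-\gamma y(e)\big)_+
\le\frac{\rho}{2\gamma}\sum_s\psi\big(s(x'),s(x)\big),
$$

*where $s$ ranges over the slacks of $C$.*

**Proof.** Let $z=x+(x'-x)/\gamma$ and $v_s=(-s(z))_+$. Write $a=s(x)$ and $a'=s(x')$. Since $s$ is affine, $\gamma v_s=(a-a'-\gamma a)_+$. This vanishes unless $a>a'$, in which case

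$$
\gamma v_s\le\frac{(a-a')^2}{4\gamma a}\le\frac{\psi(a',a)}{2\gamma}.
$$

Raise the negative coordinates of $z$ to zero. Each link is in at most $\rho$ packing constraints, so their total violation is now at most $\rho\sum_sv_s$. Visit these constraints in a fixed order. Repair each by lowering its coordinates, keeping them nonnegative, by a total equal to its current violation.

The resulting point $y$ lies in $P_C$ and satisfies $\sum_e(z(e)-y(e))_+\le\rho\sum_sv_s$. Finally, $x'-(1-\gamma)x-\gamma y=\gamma(z-y)$. □

### 4.2. Online learning algorithm

**Clusters.** Fix an integer $J\ge1$. Let $X_0=E$ and $X_j=\bigcup_{i=j}^JX(2^i)$ for $1\le j\le J$. By Lemma 1,

$$
|X_j|\le4\ell|E|\,2^{-j},\qquad 0\le j\le J. \tag{1}
$$

The *level-$j$ clusters* are the components of $G^c-X_j$, together with the links of $X_j$ as singletons. Each has diameter at most $2^j$. For $j<J$, each lies inside one cluster of level $j+1$.

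**Parameters.** Set

$$
\gamma_j=2^{j-J},\qquad \pi_j=\gamma_j\prod_{i<j}(1-\gamma_i),\qquad
\lambda_j=\frac{3\rho}{\gamma_j},\qquad \eta_j=\frac{\gamma_j}{108\rho}.
$$

Since $\gamma_J=1$, the numbers $\pi_0,\dots,\pi_J$ sum to one.

**Proposals and activations.** In slot $t$, level $j$ holds a *proposal* $x_t^j\in[0,1]^E$, whose restriction to each of its clusters $C$ lies in $P_C$. Put $y_t^J=x_t^J$. For $j<J$, obtain $y_t^j$ by applying Lemma 2 in each level-$j$ cluster, with $x'=x_t^j$, $x=x_t^{j+1}$ and $\gamma=\gamma_j$.

The shared seed selects level $j$ with probability $\pi_j$. Each component of $G^c-X_j$ then draws an activation set with marginals $y_t^j$, and the links of $X_j$ stay silent. Fresh random bits are used in each slot. The result is an activation set, and given the past it contains $e$ with probability

$$
p_t(e)=\sum_{j=0}^J\pi_j\,y_t^j(e)\,\mathbf 1\{e\notin X_j\}.
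$$

**Losses.** For $0\le j<J$, let $I_j$ list the slacks of all level-$j$ clusters. Let $I_{-1}$ list the functions $x(e)$ and $1-x(e)$ for all links, and let $I_J$ be empty. Entries are treated as distinct even when they are the same function.

Level $j$ assigns a loss $g_t^j(s)$ to each entry of $I_{j-1}$ and $I_j$. Only level 0 uses the channel observations. On $I_{-1}$, it assigns loss $1$ to the entry $1-x(e)$, and assigns to the entry $x(e)$ the loss

$$
\widehat L_t(e)=\frac{(1-w_t(e))\,\mathbf 1\{e\in M_t\}}{p_t(e)+\eta_0}.
$$

This is the implicit-exploration estimate of [19]. The other losses pull adjacent levels toward one another. For $s\in I_j$ with $0\le j<J$, define

$$
\theta=\frac{s(x_t^j)-s(x_t^{j+1})}{s(x_t^j)+s(x_t^{j+1})},\qquad
g_t^j(s)=\lambda_j(2\theta-\theta^2),\qquad
g_t^{j+1}(s)=\lambda_j(-2\theta-\theta^2). \tag{2}
$$

These are the two partial derivatives of $\lambda_j\psi$.

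**Updates.** For a level-$j$ cluster $C$, let $S_j(C)$ consist of the entries of $I_{j-1}$ and $I_j$ that involve links of $C$. Write $\phi(a)=a\log a-a$ and $d(a,b)=a\log(a/b)-a+b$.

For $t\le2^j$, the proposal on $C$ minimizes $\sum_{s\in S_j(C)}\phi(s(x))$ over $P_C$. Later proposals are given by

$$
x_{t+2^j}^j\big|_C=\arg\min_{x\in P_C}\sum_{s\in S_j(C)}
d\Big(s(x),\ s(x_t^j)\,e^{-\eta_jg_t^j(s)}\Big). \tag{3}
$$

This is the entropic update of [20], applied to slacks and interleaved as in [8]. Some point of $P_C$ makes every entry of $S_j(C)$ positive, and $\phi'(0)=-\infty$. Hence these entries are positive at every proposal, and (2) is well defined.

> For $t=1,\dots,n$:
>
> 1. Each cluster computes $y_t^j$.
> 2. The shared seed selects a level and the set $M_t$.
> 3. Each link computes $\widehat L_t(e)$ and forwards its coordinates of the proposals to the other links of its clusters.
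> 4. Each level-$j$ cluster completes update (3) before slot $t+2^j$.

**Fig. 1.** Multiscale learning algorithm.

Every link carries out the computations of all clusters that contain it. The inputs to (3) are held by the links of $C$ at the end of slot $t$, and $C$ has diameter at most $2^j$. They therefore arrive in time, and the policy is distributed with $h=1$. The only nontrivial computations are convex programs with $O(\rho|C|)$ linear constraints and decompositions of a point of $P_C$ into vertices.

## 5. Performance analysis for simple networks

We begin with the standard guarantee for update (3), included for completeness.

**Lemma 3.** *Fix a level-$j$ cluster $C$ and a point $x^*\in P_C$. With $s$ ranging over $S_j(C)$,*

$$
\sum_{t=1}^n\sum_s g_t^j(s)\big(s(x_t^j)-s(x^*)\big)
\le\frac{2^j\rho^2|S_j(C)|}{\eta_j}+\eta_j\sum_{t=1}^n\sum_s s(x_t^j)\,g_t^j(s)^2 .
$$

**Proof.** Let $V_t=\sum_sd(s(x^*),s(x_t^j))$. The Pythagorean inequality for the relative-entropy projection (3) gives

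$$
V_{t+2^j}\le V_t+\eta_j\sum_s g_t^j(s)s(x^*)+\sum_s s(x_t^j)\big(e^{-\eta_jg_t^j(s)}-1\big).
$$

The losses on $I_{-1}$ are nonnegative, and $|\theta|\le1$ in (2). Thus $\eta_jg_t^j(s)\ge-1/6$ in all cases. Apply $e^{-a}\le1-a+a^2$, which holds for $a\ge-1$, and telescope over each of the $2^j$ residue classes.

For $t\le2^j$, optimality of the initial proposal gives $V_t\le\sum_s[\phi(s(x^*))-\phi(s(x_t^j))]$. On $[0,\rho]$, the function $\phi$ varies by at most $1+\rho\log\rho\le\rho^2$. □

Next we compare the actual activation probabilities with the level-0 proposal. Define the *shortfall* and the *disagreements* by

$$
\delta_t=\sum_{e}\big(x_t^0(e)-p_t(e)\big)_+,\qquad
D_t^j=\sum_{s\in I_j}\psi\big(s(x_t^j),s(x_t^{j+1})\big).
$$

**Lemma 4.** *In every slot,*

$$
\delta_t\le4(J+1)\ell|E|\,2^{-J}+\frac16\sum_{j=0}^{J-1}\lambda_jD_t^j .
$$

**Proof.** Lemma 2 gives, coordinatewise,

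$$
x_t^j\le(1-\gamma_j)x_t^{j+1}+\gamma_jy_t^j+\epsilon_t^j,
$$

where $\epsilon_t^j\ge0$ and $\epsilon_t^j(E)\le\rho D_t^j/(2\gamma_j)=\lambda_jD_t^j/6$. Iterating yields $x_t^0\le\sum_j\pi_jy_t^j+\sum_{j<J}\epsilon_t^j$. Silencing the sets $X_j$ lowers the first sum by a total of at most $\sum_j\gamma_j|X_j|$. Now apply (1). □

Disagreement between levels thus causes a shortfall. The same disagreement appears with the opposite sign when Lemma 3 is summed over the levels, and the parameters make the two terms cancel. This gives our first main result, proved in Appendix A.

**Theorem 1.** *On a $\rho$-simple network with $h=1$, the algorithm of Fig. 1 satisfies, for every capacity sequence,*

$$
R(n)\le(J+1)\,|E|\,\big(432\rho^4\,2^J+13\,\ell n\,2^{-J}\big). \tag{4}
$$

*If $J$ is the least positive integer with $2^J\ge\sqrt{n\ell}/\rho^2$, then*

$$
R(n)=O\big(\rho^2|E|\sqrt{n\ell}\,\log n\big).
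$$

Together with the two-link example of Section 3, this has the following consequence.

**Corollary 1.** *Consider either primary interference on bipartite networks, or perfect conflict graphs with a fixed positive degree bound. For every $h\ge1$, the optimal worst-case distributed regret over the class is of order $\sqrt n$ per link, up to a factor $O(\sqrt\ell\log n)$.*

## 6. Other scheduling constraints

The proof of Theorem 1 tracks every constraint of the schedule polytope. A general conflict graph can have exponentially many. We now show that no other method avoids the resulting loss.

**Theorem 2.** *There are absolute constants $\kappa_1,\kappa_2>0$ with the following property. For every $n\ge2$ and $1\le h\le\sqrt n$, there is a conflict graph of maximum degree at most three, with $|E|\le n^{\kappa_2}$, on which every distributed policy has*

$$
R(n)\ge\kappa_1|E|\,n^{2/3}h^{-1/3}
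$$

*for some capacity sequence. This remains true if every link learns $w_t(e)$ before the communication rounds that precede slot $t$.*

The proof is in Appendix B. To see the idea, take $h=1$ and divide time into $\tau^2$ blocks of length $\tau\approx n^{1/3}$. Each block has a random sign. The network has one maximum activation set for each sequence of signs, and this set gains order $1/\tau$ per link in every slot whose sign it matches. The best fixed set therefore gains order $n/\tau$ per link.

A central controller can see the current sign and switch to a set that matches it. However, any two of these sets differ on a constant fraction of a collection of long chains, whose far ends cannot learn the sign before the block is over. Switching without them also costs order $1/\tau$ per link. A probabilistically checkable proof, built into the conflict graph, ensures that no partial switch does better.

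Combining Theorem 2 with Proposition 1 and the two-link example gives the full tradeoff.

**Corollary 2.** *For every $n\ge2$ and $h\ge1$, the optimal distributed regret per link, in the worst case over networks with at most $n^{\kappa_2}$ links, lies between*

$$
\Omega\big(\sqrt n+n^{2/3}h^{-1/3}\big)\quad\text{and}\quad O\big(\sqrt n+n^{2/3}(\log n/h)^{1/3}\big).
$$

In particular, matching a central controller on all such networks requires messages to travel order $\sqrt n$ hops per slot.

## 7. Conclusion

We determined, up to logarithmic factors, the worst-case regret caused by the finite speed of control messages under arbitrarily varying channels. At one hop per slot, the exponent rises from $1/2$ to $2/3$, already for conflict graphs of degree three. For bipartite primary interference and perfect conflict graphs of bounded degree, a multiscale algorithm restores the centralized exponent.

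For primary interference on general networks, our bounds leave the exponent between $1/2$ and $2/3$, because the matching polytope may have too many odd-set constraints. Our upper bounds also use messages whose size grows with the clusters. Whether short messages suffice for Theorem 1 is open.

## Appendix A. Proof of Theorem 1

Let $x^*$ be the indicator vector of a best fixed activation set. Its restriction to any cluster $C$ lies in $P_C$. We sum Lemma 3 over all clusters of all levels.

Each list $I_j$ has at most $2\rho|E|$ entries, and $2^j/\eta_j=108\rho\,2^J$. The constant terms therefore sum to at most

$$
A=432\rho^4(J+1)2^J|E|.
$$

Fix $s\in I_j$ with $0\le j<J$, and write $a=s(x_t^j)$, $b=s(x_t^{j+1})$ and $s^*=s(x^*)\ge0$. This entry occurs at levels $j$ and $j+1$. Since $\psi(a,b)=\theta(a-b)=\theta^2(a+b)$, its contribution to the left-hand side is

$$
\lambda_j\big[(2\theta-\theta^2)(a-s^*)-(2\theta+\theta^2)(b-s^*)\big]
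=\lambda_j\big[\psi(a,b)+2\theta^2s^*\big]\ge\lambda_j\psi(a,b).
$$

Both of its losses have magnitude at most $3\lambda_j|\theta|$. Its contribution to the quadratic terms is therefore at most

$$
9\eta_{j+1}\lambda_j^2\,\theta^2(a+b)=\tfrac12\lambda_j\psi(a,b).
$$

Adding the entries of $I_{-1}$, we obtain on every sample path

$$
\sum_{t,e}\big(1-\widehat L_t(e)\big)\big(x^*(e)-x_t^0(e)\big)+\frac12\sum_{t}\sum_{j<J}\lambda_jD_t^j
\le A+\eta_0\sum_{t,e}\big(x_t^0(e)\widehat L_t(e)^2+1\big). \tag{A.1}
$$

Fix $t$ and $e$, and condition on the draws made before slot $t$. These determine $x=x_t^0(e)$ and $p=p_t(e)$. Write $w=w_t(e)$ and $\zeta=\eta_0/(p+\eta_0)$. The conditional mean of $1-\widehat L_t(e)$ is $w+(1-w)\zeta$. Hence, conditionally,

$$
\mathbb E\big[(1-\widehat L_t(e))(x^*(e)-x)\big]\ge w(x^*(e)-x)-x\zeta,
\qquad
\mathbb E\big[\eta_0x\widehat L_t(e)^2\big]\le x\zeta .
$$

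Moreover, $x\zeta=p\zeta+(x-p)\zeta\le\eta_0+(x-p)_+$. Taking expectations in (A.1) gives

$$
\mathbb E\sum_{t,e}w_t(e)\big(x^*(e)-x_t^0(e)\big)
\le A+3\eta_0n|E|+\mathbb E\sum_t\Big(2\delta_t-\frac12\sum_{j<J}\lambda_jD_t^j\Big).
$$

The conditional expected reward in slot $t$ is $\sum_ew_t(e)p_t(e)\ge\sum_ew_t(e)x_t^0(e)-\delta_t$. Thus

$$
R(n)\le A+3\eta_0n|E|+\mathbb E\sum_t\Big(3\delta_t-\frac12\sum_{j<J}\lambda_jD_t^j\Big).
$$

By Lemma 4, each term of the last sum is at most $12(J+1)\ell|E|2^{-J}$. Since $3\eta_0\le2^{-J}$, this proves (4).

If $\ell>n$ or $\rho^2>\sqrt{n\ell}$, the second claim follows from $R(n)\le n|E|$. Otherwise the stated choice has $2^J\le2\sqrt{n\ell}/\rho^2$ and $J=O(\log n)$, and the claim follows from (4). □

## Appendix B. Proof of Theorem 2

### B.1. A robust formula

We use assignment testers, also called probabilistically checkable proofs of proximity [21,22], in the following form.

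**Fact (Dinur [23, Section 9]).** *There are a finite alphabet $\Sigma$ and a constant $\varepsilon>0$ with the following property. Let a circuit of size $\sigma\ge d$ accept a nonempty set $S\subseteq\{0,1\}^d$. Then there is a system of at most $\mathrm{poly}(\sigma)$ two-variable constraints, on the $d$ Boolean inputs and on auxiliary $\Sigma$-valued variables, such that:*

* *every input in $S$ extends to a satisfying assignment;*
* *every extension of an input at Hamming distance $a$ from $S$ violates at least a fraction $\varepsilon a/d$ of the constraints.*

We combine this with the expander replacement of [24].

**Lemma 5.** *There is an absolute constant $\kappa$ such that, for $S$ as above and every integer $m\ge\mathrm{poly}(\sigma)$, some CNF formula has the following properties.*

1. *It has at most $\kappa md$ variables, each in at most $\kappa$ clauses, and at most three literals per clause. Each of the $d$ coordinates has $m$ distinguished variables, called its copies.*
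2. *Setting all copies according to an element of $S$ extends to a satisfying assignment.*
3. *If an assignment violates at most $f$ clauses, then all but at most $\kappa f$ copies agree with a single element of $S$.*

**Proof.** Repeat all constraints of the tester equally often, so that there are between $md$ and $2md$ in total. Replace each variable by a *cloud* containing one new variable for each of its occurrences. Add the $m$ copies to the cloud of each input. There are at most $5md$ variables.

On each cloud, place a multigraph of bounded degree in which every set $U$ containing at most half of the cloud has at least $|U|$ outgoing edges. A constant-degree expander with its edges repeated has this property. Impose an equality constraint on every edge. Property 2 is immediate.

Suppose at most $f$ constraints are violated. Give each original variable a most frequent value in its cloud. Every other value occupies at most half of that cloud, so by expansion at most $2f$ cloud variables in total differ from the chosen values. The chosen values therefore violate at most $3f$ of the repeated tester constraints.

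By the Fact, the chosen input is within distance $3f/(\varepsilon m)$ of some element of $S$. At most $3f/\varepsilon+2f$ copies disagree with this element.

Finally, represent each $\Sigma$-valued variable by a constant number of bits, using a surjection onto $\Sigma$. Express each constraint by a constant number of clauses of size at most three, with private auxiliary variables. A violated constraint forces one of its own clauses to be violated, so all three properties hold. □

### B.2. Two encodings of a sign sequence

Let $\tau=\lfloor(n/h^2)^{1/3}\rfloor\ge1$ and $r=h\tau$. Let $k$ be the largest odd integer not exceeding $r^2$. Then

$$
r^2/2\le k\le r^2,\qquad k\tau\le n,\qquad r\tau\ge\tfrac14n^{2/3}h^{-1/3}. \tag{B.1}
$$

For $\omega$ uniform on $\{\pm1\}^k$, put $\alpha=k^{-1}\mathbb E|\sum_i\omega_i|$. The second and fourth moments of the sum give $1/(2\sqrt k)\le\alpha\le1/\sqrt k$. Hence

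$$
\frac1{2r}\le\alpha\le\frac2r. \tag{B.2}
$$

By symmetry, $\mathbb E[c_i\omega_i\,\mathrm{sign}\langle c,\omega\rangle]=\alpha$ for every $c\in\{\pm1\}^k$ and every $i$.

Draw $q=128k^2$ independent uniform vectors $\omega^1,\dots,\omega^q$, and define

$$
z_v(c)=\mathbf 1\{\langle c,\omega^v\rangle>0\},\qquad
F_i(c)=\sum_{v=1}^q\omega_i^v\big(z_v(c)-\tfrac12\big).
$$

For fixed $c$ and $i$, Hoeffding's inequality shows that $2c_iF_i(c)/q$ differs from $\alpha$ by more than $\alpha/2$ with probability at most $2e^{-q\alpha^2/8}\le2e^{-4k}$. Since $2k2^ke^{-4k}<1$, we can fix the vectors so that

$$
\frac{\alpha q}4\le c_iF_i(c)\le\frac{3\alpha q}4\qquad\text{for all }c\text{ and }i. \tag{B.3}
$$

Identifying signs with bits, also fix a binary linear code $c\mapsto u(c)\in\{0,1\}^q$ in which distinct messages have codewords at distance at least $q/4$. A random linear map has this property with positive probability, since $2^ke^{-q/8}<1$. Let

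$$
S=\{(z(c),u(c)):c\in\{\pm1\}^k\}\subseteq\{0,1\}^{2q}.
$$

A circuit of size $\mathrm{poly}(k)$ recognizes $S$. It recovers a candidate $c$ with a linear left inverse of $u$ and recomputes both encodings.

### B.3. The network

Apply Lemma 5 to $S$, with $m=\mathrm{poly}(k)$ a multiple of $r$. For each coordinate of $u$, select $m/r$ of its copies. To each selected copy, called a *root*, attach a *chain* of $r$ new variables. Consecutive variables, starting from the root, are required to be equal by two clauses. The last variable is the *tip*.

The enlarged formula has $O(mq)$ variables, each in at most $\Delta$ clauses, for an absolute integer constant $\Delta\ge2$. Every element of $S$ still extends to a satisfying assignment.

We convert the formula to a conflict graph using standard gadgets, in the manner of [25].

* Each variable becomes a cycle of $2\Delta$ links, labeled alternately true and false. One true link is *marked*.
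* Each clause becomes a clique with one link per literal.
* The link of a literal conflicts with one link of its variable's cycle, whose label falsifies that literal. Different occurrences use different cycle links.

The maximum degree is at most three, and $|E|=O(mq)\le n^{\kappa_2}$.

Let $B$ be $\Delta$ times the number of variables, plus the number of clauses. Every activation set $M$ has *deficiency* $\mathrm{def}(M)=B-|M|\ge0$. It also defines an assignment, in which a variable is true exactly when its marked link is in $M$. Every satisfying assignment arises from a set of deficiency zero.

Call a cycle *full* if it contains $\Delta$ links of $M$. These links then share one label, which is the assigned value. If a literal's link is in $M$ and its variable's cycle is full, the literal is true. Thus each violated clause has an empty clique or contains a variable whose cycle is not full. The number $f(M)$ of violated clauses therefore satisfies

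$$
f(M)\le\Delta\,\mathrm{def}(M). \tag{B.4}
$$

Let $Z_v$ be the set of marked links of the $m$ copies of $z_v$. We call these the *signal links*, and define

$$
H_i(M)=\sum_{v=1}^q\omega_i^v\,|M\cap Z_v|,\qquad
\beta=\frac1{2\Delta(13\kappa+12)}.
$$

**Lemma 6.** *If activation sets $M^+$ and $M^-$ agree on the marked link of every tip, then for every $i$,*

$$
\beta\big(H_i(M^+)-H_i(M^-)\big)\le\tfrac12\big(\mathrm{def}(M^+)+\mathrm{def}(M^-)\big).
$$

**Proof.** Put $f=f(M^+)+f(M^-)$. Lemma 5 gives messages $c^+$ and $c^-$ such that, over the two assignments together, at most $\kappa f$ copies differ from the corresponding encodings. By (B.2) and (B.3),

$$
H_i(M^+)-H_i(M^-)\le\kappa f+m\big(F_i(c^+)-F_i(c^-)\big)
\le\kappa f+\frac{3mq}{r}\,\mathbf 1\{c^+\ne c^-\}.
$$

Suppose $c^+\ne c^-$. At least $mq/(4r)$ chains are attached to coordinates where $u(c^+)$ and $u(c^-)$ differ. Each such chain has the same tip value in both assignments. In at least one assignment, therefore, its root disagrees with the encoding or one of its clauses is violated. The chains have distinct roots and disjoint clauses, so $mq/(4r)\le(\kappa+1)f$.

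In either case, $H_i(M^+)-H_i(M^-)\le(13\kappa+12)f$. The claim follows from (B.4). □

### B.4. The channels

Draw $\xi\in\{\pm1\}^k$ uniformly. Divide the first $k\tau$ slots into $k$ blocks of length $\tau$. During block $i$, every link of $Z_v$ has capacity $\frac12+\beta\xi_i\omega_i^v$, and every non-signal link has capacity $\frac12$. All capacities are zero after slot $k\tau$. A set $M$ activated during block $i$ earns

$$
\frac{B-\mathrm{def}(M)}2+\beta\,\xi_iH_i(M). \tag{B.5}
$$

*The policy's reward.* Fix the seed, a slot $t$ in block $i$, and all signs other than $\xi_i$. Let $M^+$ and $M^-$ be the sets activated in slot $t$ when $\xi_i=+1$ and $\xi_i=-1$.

The two capacity sequences differ only on signal links during block $i$. Even with the advance knowledge allowed in the theorem, this difference travels at most $h\tau=r$ hops before the decisions of slot $t$. Passing from one variable's cycle to the next along a chain takes at least three hops. Every tip is therefore at distance at least $3r$ from all signal links, and $M^+$ and $M^-$ agree on the tips.

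By Lemma 6 and (B.5), the two rewards sum to at most $B$. Averaging shows that the policy's expected reward in slot $t$ is at most $B/2$.

*The best fixed set.* Let $M(\xi)$ be a set of deficiency zero whose copies encode $(z(\xi),u(\xi))$. Then

$$
H_i(M(\xi))=mF_i(\xi)+\frac m2\sum_v\omega_i^v.
$$

The last term does not depend on $\xi$, and $\mathbb E\xi_i=0$. By (B.3) and (B.5), $M(\xi)$ earns at least $B/2+\beta\alpha mq/4$ in expectation in each of the first $k\tau$ slots.

Using (B.1) and (B.2), the regret averaged over $\xi$ is at least

$$
k\tau\,\frac{\beta\alpha mq}{4}\ \ge\ \frac{\beta\,mq\,r\tau}{16}\ \ge\ \frac{\beta\,mq}{64}\,n^{2/3}h^{-1/3}.
$$

Some fixed $\xi$ attains this bound. Since $|E|=O(mq)$, the theorem follows. □

## Appendix C. Proof of Proposition 2

Let $\tau=\lceil\sqrt{n\ell}\rceil$ and silence $X(\tau)$, at a cost of at most $2|E|\sqrt{n\ell}$. Let $T_t(e)$ and $\widehat w_t(e)$ be the number and mean of the observations of $e$ in slots up to $t-\tau$. Each remaining component activates a maximum-weight set for the weights

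$$
U_t(e)=\min\Big\{1,\ \widehat w_t(e)+\sqrt{2\log n/T_t(e)}\Big\},
$$

with $U_t(e)=1$ when $T_t(e)=0$. This is a delayed form of the rule in [3,4]. If $M^*$ is optimal for $\overline w$, the loss on the remaining links in slot $t$ is at most

$$
\sum_{e\in M^*\setminus X(\tau)}\big(\overline w(e)-U_t(e)\big)+\sum_{e\in M_t}\big(U_t(e)-\overline w(e)\big).
$$

Call a link *good* if, for every $T\le n$, the mean of its first $T$ observations is within $\sqrt{2\log n/T}$ of $\overline w(e)$. By Hoeffding's inequality, a link fails to be good with probability at most $2n^{-3}$. Such links contribute $O(|E|)$ in expectation.

A good link contributes nothing positive to the first sum. At its $a$-th activation, $T_t(e)\ge a-\tau$. Its total contribution to the second sum is therefore at most

$$
\tau+\sum_{T=1}^n2\sqrt{2\log n/T}\le\tau+4\sqrt{2n\log n}.
$$

Summing over the links proves the claim. □
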